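# The Exact Value of Linear Closed-Loop Stackelberg Strategies in Linear-Quadratic Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon, discrete-time linear-quadratic game in which the leader announces a linear function of the present and past states. The leader has $m_2$ inputs, and the initial state is given or random, with second moment of rank $r$. For unrestricted memory, we determine the infimum of the leader's expected cost under only the usual sign conditions on the weights. It is a minimum, over orthogonal decompositions of $\mathbb R^r$, of traces of Riccati solutions. We construct near-optimal strategies and characterize attainment. The same value is approached with one-step memory if $r\le m_2$, which covers every given initial state. It is approached with memory $\lceil r/m_2\rceil$ if the system matrix is invertible, and this length cannot be reduced in general. With two stages the minimization is an eigenvalue problem, whereas with three stages computing the value is NP-hard.

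## 1 Introduction

In a Stackelberg game, a leader commits to a strategy and a follower replies optimally [2]. The solution of a dynamic game of this kind depends on what the leader observes. For linear-quadratic games, the open-loop and feedback solutions come from the maximum principle and from dynamic programming [3]. Recent work on time-consistent equilibria also leads to the feedback solution [4].

The closed-loop problem is harder, because the leader's behaviour away from the realized trajectory affects the follower's reply. One approach derives necessary conditions. Medanic [5] did so for linear strategies with the cost averaged over the initial state; see also [6, 7]. A second approach takes a team optimum as a lower bound and tries to enforce it. Başar and Selbuz [8] enforced it with linear one-step memory strategies, provided certain matrix equations are solvable. Tolwinski [9] used nonlinear threats. The incentive schemes of [10, 11, 12] are affine in the follower's actions, with slopes that may depend nonlinearly on the initial data. To our knowledge, the optimal cost of linear strategies was not known when they cannot reach the team bound.

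Li, Xu and Zhang [1] posed the problem for linear strategies with one-step memory and proposed gains in terms of Riccati equations. Their strategy improves on the feedback solution in their example, but it is not optimal there (Section 4).

In this paper we determine the global value. Let $n$ be the state dimension, $m_2$ the number of leader inputs, and $r$ the rank of the second moment of the initial state.

- Theorem 2 gives the value for unrestricted memory, whether or not it equals the team bound, together with an exact criterion for attainment.
- Theorem 3 gives the same value with one-step memory when $r\le m_2$, and with memory $\lceil r/m_2\rceil$ when the system matrix is invertible. In particular, it gives the value of the problem of [1] for every given initial state, with no solvability hypothesis.
- Corollary 2 shows that, when $n>m_2$, linear strategies cannot approach the team bound for all initial states at once, except on a null set of games. The case left open by the team approach is therefore the typical one.
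- Theorems 4 and 5 show that the memory length is sharp in the worst case, and that computing the value is NP-hard with three stages.

Section 2 formulates the problem and Section 3 proves the results. Section 4 contains examples, and Section 5 concludes.

*Notation.* A prime denotes transposition, $X^+$ is the Moore–Penrose inverse, and $(X;Y)$ is vertical stacking. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. All projections are orthogonal.

## 2 Problem Statement

Let $N\ge1$. The system and the costs of the follower and the leader are

$$x_{k+1}=Ax_k+B_1u^f_k+B_2u^l_k,\qquad 0\le k\le N,$$

$$J^f=\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'P_{N+1}x_{N+1},$$

$$J^l=\sum_{k=0}^N(x_k'\bar Qx_k+u_k'\bar Ru_k)+x_{N+1}'\bar P_{N+1}x_{N+1}.$$

Here $x_k\in\mathbb R^n$ and $u_k=(u^f_k;u^l_k)\in\mathbb R^{m_1+m_2}$. We assume

$$Q,\ \bar Q,\ P_{N+1},\ \bar P_{N+1}\ge0,\qquad R=\operatorname{diag}(R_1,R_2)>0,\qquad \bar R=\operatorname{diag}(\bar R_1,\bar R_2)>0.$$

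Write $B=[B_1\ B_2]$ and $u=(u_0;\dots;u_N)$.

The class $\mathcal L_d$ of linear strategies with memory $d$ consists of the rules

$$u^l_k=\sum_{i=\max(0,k-d)}^kK_{k,i}x_i.\tag{2.1}$$

Thus $\mathcal L_N$ contains all linear closed-loop strategies, and $\mathcal L_1$ is the class $u^l_k=\bar K_kx_k+\bar G_kx_{k-1}$ of [1].

Fix a strategy and $x_0$. The sequences $u$ *consistent* with (2.1) form an affine subspace, on which the strictly convex function $J^f$ has a unique minimizer. We call this minimizer the *outcome*. It is linear in $x_0$, so the leader's cost is $x_0'Mx_0$ for a symmetric matrix $M$ determined by the strategy.

**Problem 1.** Given $\Sigma=\mathbb E[x_0x_0']\ne0$, find
$$V_d(\Sigma)=\inf_{\mathcal L_d}\operatorname{tr}(\Sigma M)$$
and strategies that attain or approach it.

Throughout, $\Sigma=ZZ'$ with $Z\in\mathbb R^{n\times r}$ of rank $r$. A given initial state is the case $Z=x_0$, $r=1$.

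**Remark 1.** The follower faces a regulator problem in the state $(x_k;\dots;x_{k-d})$. Its optimal reply is therefore linear with memory $d$, and restricting it to that form, as in [1], changes nothing.

**Remark 2.** The follower always chooses $u^f_k$ in the $R_1$-orthogonal complement of $\ker B_1$, since a kernel component is costly and affects no state. After restricting to this complement, we may and do assume that $B_1$ has full column rank. We exclude $B_1=0$, which is an ordinary regulator problem.

## 3 Main Result

Let $g=\frac12\nabla_uJ^f$, where all controls are treated as independent variables. Its blocks are

$$g_k=(p_k;q_k)=Ru_k+B'\lambda_k,\qquad \lambda_{k-1}=Qx_k+A'\lambda_k,\quad\lambda_N=P_{N+1}x_{N+1},$$

with $p_k\in\mathbb R^{m_1}$ and $q_k\in\mathbb R^{m_2}$. Since $J^f$ is quadratic,

$$g=\mathcal Hu+\mathcal H_0x_0,\qquad \mathcal H\ge\rho I,\quad\rho=\lambda_{\min}(R)>0.\tag{3.1}$$

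### 3.1 Results of the follower

**Lemma 1.** Fix a linear strategy.

(i) There are matrices $C_{k,i}$, independent of $x_0$, such that every outcome satisfies
$$p_k=\sum_{i>k}C_{k,i}q_i,\qquad 0\le k\le N.\tag{3.2}$$

(ii) Let $u^*$ be consistent, with gradient $g$. If $|g'h|\le\eta|h|$ whenever $u^*+h$ is consistent, then the outcome lies within $\eta/\rho$ of $u^*$.

*Proof.* Eliminating the states from (2.1) expresses $u^l_i$ as $-\sum_{k<i}C_{k,i}'u^f_k$ plus a linear function of $x_0$, for some matrices $C_{k,i}$. Stationarity in $u^f_k$ is then (3.2).

For (ii), let $u^*+h$ be the outcome. Stationarity gives $(g+\mathcal Hh)'h=0$, so $\rho|h|^2\le\eta|h|$. ∎

Call $u$ *released at time $t$* if

$$p_k=0\quad(k\ge t),\qquad q_k=0\quad(k>t).$$

This says that all moves after $u^l_t$, including those of the leader, are the ones the follower prefers. To describe such sequences, put

$$\operatorname{Ric}(X;B,Q,R)=Q+A'XA-A'XB(R+B'XB)^{-1}B'XA,$$

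and define

$$P_k=\operatorname{Ric}(P_{k+1};B,Q,R),\qquad\Gamma_k=R+B'P_{k+1}B,$$

$$F_k=-\Gamma_k^{-1}B'P_{k+1}A,\qquad\Psi_k=(R_1+B_1'P_{k+1}B_1)^{-1}B_1'P_{k+1}.$$

**Lemma 2.** If $u_i=F_ix_i$ for all $i>k$, then
$$g_k=\Gamma_k(u_k-F_kx_k).\tag{3.3}$$
Moreover, $u$ is released at $t$ if and only if
$$u_k=F_kx_k\quad(k>t),\qquad u^f_t=-\Psi_t(Ax_t+B_2u^l_t).\tag{3.4}$$

*Proof.* Completion of squares gives
$$J^f=x_0'P_0x_0+\sum_i(u_i-F_ix_i)'\Gamma_i(u_i-F_ix_i).$$
The terms with $i<k$ do not involve $u_k$, and those with $i>k$ have zero gradient by hypothesis. This proves (3.3).

By backward induction, $g_k=0$ for all $k>t$ exactly when $u_k=F_kx_k$ for all $k>t$. In that case (3.3) gives $p_t=R_1u^f_t+B_1'P_{t+1}x_{t+1}$, and $p_t=0$ is the second equation of (3.4). ∎

An *admissible decomposition* is a family of projections $\Pi_0,\dots,\Pi_N$ on $\mathbb R^r$ with

$$\sum_{t=0}^N\Pi_t=I,\qquad\operatorname{rank}\Pi_t\le m_2\quad(1\le t\le N).$$

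Their ranges $E_t$ are mutually orthogonal. The rank of $\Pi_0$ is not restricted.

**Theorem 1.** For every linear strategy there is an admissible decomposition such that, for $\xi\in E_t$, the outcome from $x_0=Z\xi$ is released at $t$. Moreover, for $t\ge1$ the map $\xi\mapsto q_t$ along the outcome is injective on $E_t$.

*Proof.* Regard each $q_k$ as a linear function of $\xi$. Put
$$T_t=\bigcap_{k>t}\ker q_k,\qquad T_N=\mathbb R^r.$$
By (3.2), the outcome is released at $t$ whenever $\xi\in T_t$.

Let $E_0=T_0$, and for $t\ge1$ let $E_t$ be the orthogonal complement of $T_{t-1}$ in $T_t$. Since $T_{t-1}=T_t\cap\ker q_t$, the map $q_t$ is injective on $E_t$. Hence $\dim E_t\le m_2$. ∎

### 3.2 Results of the leader

With $S_{N+1}=\bar P_{N+1}$, define for $0\le t\le N$

$$\begin{aligned}
S_k&=\bar Q+F_k'\bar RF_k+(A+BF_k)'S_{k+1}(A+BF_k),\\
\Xi_t&=\Psi_t'\bar R_1\Psi_t+(I-B_1\Psi_t)'S_{t+1}(I-B_1\Psi_t),\\
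\bar P^t_t&=\operatorname{Ric}(\Xi_t;B_2,\bar Q,\bar R_2),\\
\bar P^t_k&=\operatorname{Ric}(\bar P^t_{k+1};B,\bar Q,\bar R)\quad(k<t),\qquad H_t=\bar P^t_0.
\end{aligned}\tag{3.5}$$

All matrices inverted here are positive definite.

**Lemma 3.** Among the sequences released at $t$, the cost $J^l$ has a unique minimizer $U^tx_0$. It is generated by linear state feedback and costs $x_0'H_tx_0$. Furthermore, $H_0\ge H_1\ge\dots\ge H_N$.

*Proof.* By (3.4), the cost from time $t+1$ on is $x_{t+1}'S_{t+1}x_{t+1}$. Adding the cost of $u^f_t$ gives $z'\Xi_tz$, where $z=Ax_t+B_2u^l_t$. The variables $u^l_t,u_{t-1},\dots,u_0$ are free, and minimizing over them in this order gives (3.5). Monotonicity holds because a sequence released at $t<N$ is also released at $t+1$. ∎

The matrix $H_N$ is the team bound that allows for the follower's last move, as in [8]. Let $G^tx_0$ be the gradient $g$ at $U^tx_0$, and let $L_tx_0$ be its block $q_t$. Define

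$$\boxed{\,v(\Sigma)=\min\sum_{t=0}^N\operatorname{tr}(\Pi_tZ'H_tZ)\,}\tag{3.6}$$

where the minimum is over the compact set of admissible decompositions.

**Theorem 2.** We have $V_d(\Sigma)\ge v(\Sigma)$ for every $d$, and
$$V_N(\Sigma)=v(\Sigma).$$
The infimum over $\mathcal L_N$ is attained if and only if some minimizer in (3.6) makes $L_tZ$ injective on $E_t$ for every $t\ge1$.

*Proof. Lower bound.* Take any linear strategy and its decomposition from Theorem 1. By Lemma 3,
$$\xi'Z'MZ\xi\ge\xi'Z'H_tZ\xi\qquad(\xi\in E_t).\tag{3.7}$$
Summing over orthonormal bases of the spaces $E_t$ gives $\operatorname{tr}(\Sigma M)\ge v(\Sigma)$.

*Upper bound.* Take a minimizer in (3.6), and put
$$U^*=\sum_{t=0}^NU^tZ\Pi_t,\qquad h=u-U^*Z^+x_0.$$
Summing over orthonormal bases of its ranges shows that the controls $U^*Z^+x_0$ have expected cost $v(\Sigma)$.

For $t\ge1$ choose $O_t\in\mathbb R^{r\times m_2}$ with $O_tO_t'=\Pi_t$. The rows of $G^t$ that correspond to $u^f_t$ and to $u_k$, $k>t$, vanish. Therefore
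$$(G^tZO_t)'h=\alpha_th^l_t+c_t(h),\qquad\alpha_t=(L_tZO_t)',$$
where $c_t$ is linear in $h_0,\dots,h_{t-1}$. For small $\varepsilon>0$ the matrices $\alpha_t+\varepsilon I$ are invertible. Let the leader announce
$$h^l_0=0,\qquad h^l_t=-(\alpha_t+\varepsilon I)^{-1}c_t(h)\quad(t\ge1).\tag{3.8}$$
Since $u^f_k=B_1^+(x_{k+1}-Ax_k-B_2u^l_k)$, induction on $t$ shows that this defines a strategy in $\mathcal L_N$.

Let $x_0=Z\xi$. The sequence $U^*\xi$ is consistent with (3.8), and by (3.1) its gradient is $g=\sum_tG^tZ\Pi_t\xi$. Suppose $U^*\xi+h$ is consistent. The term $t=0$ contributes nothing to $g'h$, because $h^l_0=0$. Thus
$$g'h=\sum_{t\ge1}\xi'O_t\big(\alpha_th^l_t+c_t(h)\big)=-\varepsilon\sum_{t\ge1}\xi'O_th^l_t.$$
As $\sum_t|O_t'\xi|^2\le|\xi|^2$, we get $|g'h|\le\varepsilon|\xi||h|$. By Lemma 1(ii), the outcome is within $\varepsilon|\xi|/\rho$ of $U^*\xi$. The expected cost is therefore $v(\Sigma)+O(\varepsilon)$.

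*Attainment.* Suppose the injectivity condition holds. Take instead $O_t$ to have as columns an orthonormal basis of $E_t$. Then $\alpha_t$ has full row rank. Use $h^l_t=-\alpha_t^+c_t(h)$, with $h^l_t=0$ if $t=0$ or $E_t=\{0\}$. Now $g'h=0$, so the outcome is exactly $U^*\xi$.

Conversely, suppose a strategy attains $v(\Sigma)$. Its decomposition from Theorem 1 is then a minimizer, and equality holds in (3.7). By uniqueness in Lemma 3, the outcome for $\xi\in E_t$ is $U^tZ\xi$. Hence $q_t=L_tZ\xi$ on $E_t$, and this map is injective by Theorem 1. ∎

**Remark 3.** Making the leader's rule tangent to a level set of $J^f$ is the classical incentive construction [10, 11]. What is added here is a count: the move $u^l_t$ supplies $m_2$ tangency conditions, each serving one direction of the initial state up to time $t$. Formula (3.6) is the best assignment of directions to moves.

**Corollary 1.** If $N=1$ or $r\le2m_2$, then
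$$v(\Sigma)=\operatorname{tr}(\Sigma H_N)+\sum_{i>m_2}\sigma_i,$$
where $\sigma_1\ge\dots\ge\sigma_r$ are the eigenvalues of $Z'(H_{N-1}-H_N)Z$.

*Proof.* Moving a direction to a later index does not increase the sum in (3.6). So we may take $\operatorname{rank}\Pi_N=\min(r,m_2)$ and $\Pi_{N-1}=I-\Pi_N$. Now apply Ky Fan's principle [15]: for symmetric $X$, the maximum of $\operatorname{tr}(\Pi X)$ over projections of rank $j$ is the sum of the $j$ largest eigenvalues of $X$. ∎

### 3.3 The determination of gains with short memory

Given any feedback gains $\Theta_k=(\Theta^f_k;\Theta^l_k)$, define

$$\begin{aligned}
&\Phi_k=A+B\Theta_k,\qquad X_0=Z,\qquad X_{k+1}=\Phi_kX_k,\\
&Y_k=Q+\Theta_k'R\Theta_k+\Phi_k'Y_{k+1}\Phi_k,\qquad Y_{N+1}=P_{N+1},\\
&(a_k;b_k)=(R\Theta_k+B'Y_{k+1}\Phi_k)X_k,\qquad\mu_k=b_k-(B_1^+B_2)'a_k.
\end{aligned}\tag{3.9}$$

Here $a_k$ is $m_1\times r$, while $b_k$ and $\mu_k$ are $m_2\times r$. Along an arbitrary trajectory put

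$$\delta_k=u_k-\Theta_kx_k,\qquad e_k=B_1^+(x_{k+1}-\Phi_kx_k)=\delta^f_k+B_1^+B_2\delta^l_k.$$

The use of such prediction errors in the leader's strategy goes back to [8].

**Lemma 4.** Let $u^*$ be generated by the gains $\Theta_k$ from $x_0=Z\xi$, and let $g$ be its gradient. For every $u=u^*+h$,
$$g'h=\xi'\sum_{k=0}^N(a_k'\delta^f_k+b_k'\delta^l_k)=\xi'\sum_{k=0}^N(a_k'e_k+\mu_k'\delta^l_k).\tag{3.10}$$
Suppose that, for some matrices $C_{k,i}$,
$$a_k=\sum_{i=k+1}^{\min(k+d,N)}C_{k,i}\mu_i\qquad(0\le k\le N).\tag{3.11}$$
Then the following strategy in $\mathcal L_d$ has outcome $u^*$ for every $\xi$:
$$u^l_i=\Theta^l_ix_i-\sum_{k=\max(0,i-d)}^{i-1}C_{k,i}'e_k.$$

*Proof.* Telescoping gives
$$J^f=x_0'Y_0x_0+\sum_k\Big[2x_k'(R\Theta_k+B'Y_{k+1}\Phi_k)'\delta_k+\delta_k'(R+B'Y_{k+1}B)\delta_k\Big].$$
Both $\delta_k$ and $x_k-X_k\xi$ are linear in $h$. The part of $J^f$ linear in $h$ therefore yields (3.10).

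The sequence $u^*$ is consistent with the displayed strategy. By (3.11), the right side of (3.10) vanishes for every consistent $u$. Lemma 1(ii) applies with $\eta=0$. ∎

**Theorem 3.**

(i) If $r\le m_2$, then $V_d(\Sigma)=v(\Sigma)=\operatorname{tr}(\Sigma H_N)$ for every $d\ge1$.

Explicitly, let $\Theta_k$ be the gains that generate $U^N$, and let $O=(I_r;0)\in\mathbb R^{m_2\times r}$. Put $\bar K_0=\Theta^l_0$ and, for $k\ge1$ and small $\varepsilon>0$,
$$\bar K_k=\Theta^l_k-C_kB_1^+,\qquad\bar G_k=C_kB_1^+\Phi_{k-1},\qquad C_k=O(\mu_k'O+\varepsilon I)^{-1}a_{k-1}'.\tag{3.12}$$
This strategy costs $v(\Sigma)+O(\varepsilon)$. If $\mu_1,\dots,\mu_N$ have rank $r$, the choice $C_k=(\mu_k')^+a_{k-1}'$ is exactly optimal.

(ii) If $A$ is invertible and $dm_2\ge r$, then $V_d(\Sigma)=v(\Sigma)$.

*Proof.* (i) The decomposition with $\Pi_N=I$ is admissible, so $v(\Sigma)=\operatorname{tr}(\Sigma H_N)$. Release at $N$ gives $a_N=0$.

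Under (3.12) we have $\delta^l_0=0$ and $\delta^l_k=-C_ke_{k-1}$. Hence
$$a_{k-1}'e_{k-1}+\mu_k'\delta^l_k=-\varepsilon O'\delta^l_k.$$
The linear map $h\mapsto\delta$ does not depend on $\varepsilon$. So (3.10) gives $|g'h|\le c\varepsilon|\xi||h|$ with $c$ independent of $\varepsilon$. Lemma 1(ii) gives the cost estimate, and Theorem 2 gives the matching lower bound. The last assertion follows from Lemma 4, because then $a_{k-1}=C_k'\mu_k$.

(ii) By Theorem 2 we may assume $d<N$. Consider families $x_0=Z\xi$, $u=U\xi$, and regard $U_k,X_k,g_k,p_k,q_k$ as matrices with $r$ columns. Let $\mathcal T$ be the set of matrices $U$ that satisfy (3.2) for some coefficients. Equivalently,
$$q_i\xi=0\ \text{ for all }i>k\quad\Longrightarrow\quad p_k\xi=0\qquad(0\le k\le N).\tag{3.13}$$
The outcome of every linear strategy lies in $\mathcal T$, and the expected cost is continuous in $U$. It therefore suffices to show that the outcomes of $\mathcal L_d$ are dense in $\mathcal T$.

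If $X_0,\dots,X_N$ have rank $r$, then $U$ is generated by the gains
$$\Theta_k=F_k+(U_k-F_kX_k)X_k^+.$$
Call such a $U$ *regular* if, in addition, $(\mu_{k+1};\dots;\mu_{k+d})$ has rank $r$ for $0\le k\le N-d$.

*Step 1: every regular $U\in\mathcal T$ is an outcome of $\mathcal L_d$.* We verify (3.11). For $k\le N-d$ it follows from the rank condition. For $k>N-d$, let $\mu_i\xi=0$ for all $i>k$. We must show that $a_k\xi=0$.

Suppose that $g_j\xi=0$ for all $j>i$. Apply (3.10) with $\delta_j=0$ for $j\ne i$, so that $h_j=0$ for $j<i$ and $h_i=\delta_i$. This gives $(a_i;b_i)\xi=(p_i;q_i)\xi$. By (3.13), $a_i\xi=p_i\xi=0$, and hence $q_i\xi=\mu_i\xi$.

Backward induction from $i=N$ now gives $g_i\xi=0$ for all $i>k$. The same argument at $i=k$ gives $a_k\xi=0$.

*Step 2: $\mathcal T$ contains a regular element.* Since $dm_2\ge r$, there is a $d$-periodic sequence $\Omega_k\in\mathbb R^{m_2\times r}$ in which any $d$ consecutive terms stack to rank $r$. For small $\tau>0$ define
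$$U_k=F_kX_k+\tau\Gamma_k^{-1}(0;\Omega_k).$$
If $q_i\xi=0$ for all $i>k$, then (3.3) and backward induction give $\Omega_i\xi=0$ for all $i>k$, and then $p_k\xi=0$. So $U\in\mathcal T$.

The matrices $A+BF_k=(I+BR^{-1}B'P_{k+1})^{-1}A$ are invertible. Thus every $X_k$ has rank $r$ at $\tau=0$ and nearby, and $\Theta_k=F_k+O(\tau)$. The identity
$$Y_k-P_k=\Phi_k'(Y_{k+1}-P_{k+1})\Phi_k+(\Theta_k-F_k)'\Gamma_k(\Theta_k-F_k)$$
gives $Y_k=P_k+O(\tau^2)$. Consequently
$$(a_k;b_k)=\Gamma_k(\Theta_k-F_k)X_k+O(\tau^2)=\tau(0;\Omega_k)+O(\tau^2).$$
Hence $\mu_k=\tau\Omega_k+O(\tau^2)$, and $U$ is regular for small $\tau>0$.

*Step 3: regular elements are dense in $\mathcal T$.* The matrices $\mu_k$ are rational in $U$, with denominators that are products of the determinants $\det(X_j'X_j)$. By taking Gram determinants and clearing denominators, regularity becomes the nonvanishing of one polynomial $\chi(U)$.

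By (3.1) and (3.2), $\mathcal T$ is the image of a Euclidean space under a polynomial map $\psi$, whose variables are the entries of the $q_i$ and the $C_{k,i}$. Step 2 shows that $\chi\circ\psi$ is not the zero polynomial. It is therefore nonzero on a dense set, whose image is dense in $\mathcal T$. ∎

We can now decide when gains that do not depend on $x_0$ can be nearly optimal for all initial states.

**Corollary 2.** For every $x_0$ and $d\ge1$, the infimum of $J^l$ over $\mathcal L_d$ is $x_0'H_Nx_0$. A sequence in $\mathcal L_N$ that approaches this infimum for all $x_0$ at once exists if and only if
$$\operatorname{rank}(H_t-H_N)\le(N-t)m_2\qquad(0\le t<N).\tag{3.14}$$
If $n\le m_2$, such a sequence exists in $\mathcal L_1$. For fixed $N$ and fixed dimensions with $n>m_2$ and $1\le m_1\le n$, condition (3.14) fails for Lebesgue-almost all data.

*Proof.* The first and third assertions are Theorem 3(i) with $Z=x_0$ and $Z=I$. Since always $M\ge H_N$, a sequence as in the second assertion exists exactly when $v(I)=\operatorname{tr}H_N$. This means that some admissible decomposition satisfies
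$$E_t\subset\mathcal N_t:=\ker(H_t-H_N)\quad\text{for all }t.$$

The spaces $\mathcal N_t$ increase with $t$. Given such a decomposition, $\mathcal N_t$ contains $E_0+\dots+E_t$, which proves (3.14). Conversely, (3.14) lets us choose successively $T_0\subset\dots\subset T_N$ with $T_t\subset\mathcal N_t$ and $\dim T_t=\max(0,n-(N-t)m_2)$. Their successive orthogonal complements give the decomposition.

By uniqueness in Lemma 3, $\mathcal N_{N-1}$ is the kernel of the map $x_0\mapsto(p_{N-1};q_N)$ along $U^Nx_0$. This map is rational in the data, so the last assertion follows from one instance in which its rank exceeds $m_2$. Take $\operatorname{rank}B>m_2$ and
$$A=Q=I,\qquad R=\bar R=I,\qquad\bar Q=\bar P_{N+1}=0,\qquad P_{N+1}=\tau I.$$
Then $\Psi_N=O(\tau)$ and $\Xi_N=O(\tau^2)$. So $u^f_N=O(\tau)$, and all other controls are $O(\tau^2)$. As $\tau\downarrow0$, $(p_{N-1};q_N/\tau)\to B'x_0$. The rank thus exceeds $m_2$ for small $\tau>0$. ∎

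### 3.4 Limits on memory and computation

**Theorem 4.** Let $dm_2<n$, and take
$$A=B_1=I_n,\quad B_2=0,\quad Q=P_{N+1}=0,\quad R=\bar R=I,\quad\bar Q=\tfrac12I,\quad\bar P_{N+1}=I.$$
Then $V_d(I)\ge n+\frac1{100}$ for every $N$, whereas $v(I)\to n$ as $N\to\infty$.

*Proof.* Put $z_k=u^f_k+x_k/2$. Completion of squares gives
$$J^l=|x_0|^2+\eta^2,\qquad\eta^2=\sum_k(2|z_k|^2+|u^l_k|^2).$$
In particular, $M\ge I$ for every strategy, and $v(I)\ge n$.

For $N\ge n$ let $t=N-n+1$. Assigning one direction to each of the indices $t,\dots,N$ shows that $v(I)\le\operatorname{tr}H_t$. The sequence with $u^l=0$, $z_k=0$ for $k<t$ and $u^f_k=0$ for $k\ge t$ is released at $t$. It has $\eta^2=\frac n2\,4^{-t}|x_0|^2$. Hence $v(I)\to n$.

Now fix a strategy in $\mathcal L_d$. Since $dm_2<n$, some unit vector $x_0$ has an outcome with $u^l_k=0$ for $1\le k\le\min(d,N)$. The follower can replace every $x_k$, $k\ge1$, by $(1+s)x_k$. This has the following effects:

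- $u^f_0$ increases by $sx_1$, and $u^l_0$ is unchanged;
- $u^f_k$ for $k\ge1$, and $u^l_k$ for $k>d$, are multiplied by $1+s$;
- $u^l_k=O(s)$ for $1\le k\le d$.

Stationarity at $s=0$ gives $x_1'u^f_0+\sum_{k\ge1}|u_k|^2=0$. Since $x_1'u^f_0=|z_0|^2-\frac14$, this reads
$$\tfrac14=|z_0|^2+\sum_{k\ge1}|u_k|^2.$$
Also $u^f_k=-2^{-k-1}x_0+z_k-\sum_{j<k}2^{j-k}z_j$. The triangle inequality in $\ell^2$ then gives $(\sum_{k\ge1}|u^f_k|^2)^{1/2}\le12^{-1/2}+\sqrt2\,\eta$. Thus
$$\tfrac14\le\eta^2+(12^{-1/2}+\sqrt2\,\eta)^2,$$
which forces $\eta>\frac1{10}$. Together with $M\ge I$, this gives $\operatorname{tr}M>n+\frac1{100}$. ∎

Problem (3.6) is a minimization of a sum of heterogeneous quadratic forms, of the type studied in [13]. The next proof passes through quadratic optimization over projections, which is known to be NP-hard [14]. We need a particular objective, so we give the whole reduction.

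**Theorem 5.** Fix $d\ge0$ and $N=2$. Given rational game data and a rational number $\gamma$, it is NP-hard to decide whether $V_d(I)\le\gamma$.

*Proof.* Let $W$ be the adjacency matrix of a graph on $\nu=2m$ vertices. Let $b$ be the largest number of edges between two complementary sets of $m$ vertices. Deciding whether $b$ reaches a given integer is NP-hard, since unweighted maximum cut [16] reduces to it by adding isolated vertices. Symbols introduced below are local to this proof.

*Step 1: a function of one projection.* Put $\Lambda=100\nu^3\operatorname{diag}(1,\dots,\nu)$. For projections $\Omega$ of rank $m$ on $\mathbb R^\nu$, define
$$f(\Omega)=\|(I-\Omega)\Lambda\Omega\|^2-\|(I-\Omega)W\Omega\|^2.$$
We claim that
$$-b-\tfrac18\le\min f\le-b.\tag{3.15}$$
Diagonal projections give the upper bound. At a minimizer we therefore have
$$\|\Lambda\Omega-\Omega\Lambda\|^2=2\|(I-\Omega)\Lambda\Omega\|^2\le2\nu^2.$$
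So the off-diagonal part of $\Omega$ has norm $\sigma\le\sqrt2/(100\nu^2)$.

Since $\sum_i\Omega_{ii}(1-\Omega_{ii})=\sigma^2$, rounding the diagonal entries to $0$ or $1$ changes them by at most $2\sigma^2<1$ in total. This produces a diagonal projection of rank $m$ within $2\sigma$ of $\Omega$. Passing to it changes the second term of $f$ by at most $8\nu^2\sigma<\frac18$. This proves (3.15).

*Step 2: a linear function of two projections.* Put $D=\Lambda+W$, $\Delta=\Lambda-W$ and $K=I+\varepsilon\Delta$. In $\mathbb R^{2\nu}$ let
$$\mathcal Y_1=\{(y;Ky)\},\qquad\mathcal Y_2=\{(y;0)\}.$$
A *pair* consists of projections $\Pi_1,\Pi_2$ of rank $m$ with $\Pi_1\Pi_2=0$. It is *exact* if the range of $\Pi_j$ lies in $\mathcal Y_j$ for both $j$. Define
$$\varphi=\operatorname{tr}\left[\begin{pmatrix}0&D\\D&0\end{pmatrix}\Pi_1\right]+\operatorname{tr}\left[\begin{pmatrix}D&0\\0&0\end{pmatrix}\Pi_2\right].$$

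Exact pairs correspond bijectively to projections $\Omega=YY'$, with $Y'Y=I_m$, through
$$\Pi_1=(Y;KY)(I+Y'K^2Y)^{-1}(Y;KY)',\qquad\Pi_2=\operatorname{diag}(I-\Omega,0).$$
For $\varepsilon\|\Delta\|\le\frac14$, the upper right block of $\Pi_1$ is $\frac12[\Omega+\varepsilon\Omega\Delta(I-\Omega)]+O(\varepsilon^2\|\Delta\|^2)$, with an absolute implied constant. Since $\operatorname{tr}[D\Omega\Delta(I-\Omega)]=f(\Omega)$, we obtain
$$\varphi=\operatorname{tr}D+\varepsilon f(\Omega)+O(\varepsilon^2\|D\|\|\Delta\|^2).$$
Choose the integer $1/\varepsilon$, polynomially bounded in $\nu$, so large that $\varepsilon\|\Delta\|\le\frac14$ and the error is at most $\varepsilon/8$.

*Step 3: a penalty in place of exactness.* Let $\Upsilon_j$ be the projection onto $\mathcal Y_j^\perp$, which is rational. For a pair, put $\delta^2=\sum_j\operatorname{tr}(\Upsilon_j\Pi_j)$. We claim that the pair lies within $O(\sqrt\nu\,\delta)$ of an exact pair.

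Project orthonormal bases of the two ranges onto $\mathcal Y_1$ and $\mathcal Y_2$, obtaining $(Y_1;KY_1)$ and $(Y_2;0)$. Each basis matrix moves by at most $\delta$, so $\|Y_2'Y_1\|\le2\delta$. If $\delta$ is below a small absolute constant, replace $Y_1$ by
$$Y_1-Y_2(Y_2'Y_2)^{-1}Y_2'Y_1.$$
The two resulting matrices have orthogonal ranges and are within $O(\delta)$ of the original orthonormal bases. They therefore define an exact pair within $O(\delta)$ of the given one. For larger $\delta$ the claim is immediate, since any two pairs are within $O(\sqrt\nu)$ of each other.

It follows that every pair satisfies
$$\varphi+\kappa\delta^2\ge\min_{\rm exact}\varphi-O(\sqrt\nu\|D\|)\,\delta+\kappa\delta^2\ge\min_{\rm exact}\varphi-\varepsilon/8$$
for a polynomially bounded integer $\kappa$. The left side equals $\operatorname{tr}(G_1\Pi_1)+\operatorname{tr}(G_2\Pi_2)$ for symmetric rational matrices $G_1,G_2$ computable in polynomial time. Its minimum $\varphi^*$ over all pairs satisfies
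$$|\varphi^*-\operatorname{tr}D+\varepsilon b|\le3\varepsilon/8.\tag{3.16}$$

*Step 4: the game.* Choose an integer $c$ of polynomial size such that $D_0=cI-G_1$ and $D_1=cI+G_1-G_2$ are positive definite. Let $m_2=m$ and $u^f_k=(w^0_k;w^1_k)$, with $w^j_k\in\mathbb R^{2\nu}$. The state is
$$x_k=(z;u^f_{k-1};u^f_{k-2};u^f_{k-3}),$$
which consists of a constant $z\in\mathbb R^{2\nu}$ and a shift register. Take
$$B_2=0,\quad Q=\bar Q=P_3=0,\quad R=I,\quad\bar R_1=\operatorname{diag}(D_0,D_1),\quad\bar R_2=I.$$
Let the leader's terminal cost be $\sum_{j=0}^1(w^j_j-z)'D_j(w^j_j-z)$.

Let $Z$ be the inclusion of the $z$-coordinates, and put $\Sigma_0=ZZ'$. In this game $g=u$, so
$$Z'H_0Z=D_0+D_1,\qquad Z'H_1Z=\tfrac12D_0+D_1,\qquad Z'H_2Z=\tfrac12(D_0+D_1).$$
By monotonicity, $\Pi_1$ and $\Pi_2$ in (3.6) may be taken of rank exactly $m$. Thus
$$v(\Sigma_0)=\operatorname{tr}(D_0+D_1)+\tfrac12(\varphi^*-3cm).$$

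The strategies (3.8) are linear in $z$ and the follower's past controls, all of which are components of $x_k$. They can therefore be implemented in $\mathcal L_0$, and the initial contents of the register then affect neither cost. Hence
$$V_d(I)\le v(\Sigma_0)\le V_d(\Sigma_0)\le V_d(I).$$
By (3.16), one comparison of $V_d(I)$ with a rational number decides whether $b$ reaches a given integer. ∎

## 4 Simulation

**A scalar game.** The example of [1] has
$$A=3,\quad B_1=B_2=1,\quad Q=2,\quad R_1=1,\quad R_2=10,\quad\bar Q=\bar R_1=1,\quad\bar R_2=2,$$
with both terminal weights equal to $2$, $N=5$ and $x_0=5$. All the $\mu_k$ are nonzero, so Theorem 3(i) gives an exactly optimal strategy. In this nondegenerate scalar case it is of the type found in [8].

**Table 1.** Optimal gains.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Theta^f_k$ | −1.8123 | −1.8123 | −1.8121 | −1.8100 | −1.7838 | −1.5000 |
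| $\Theta^l_k$ | −0.9061 | −0.9061 | −0.9061 | −0.9050 | −0.8919 | −0.7500 |
| $\bar K_k$ | −0.9061 | 0.2278 | 0.2278 | 0.2272 | 0.2212 | 0.1667 |
| $\bar G_k$ | | −0.3193 | −0.3193 | −0.3191 | −0.3172 | −0.2973 |

The optimal cost is $160.9225$. The costs reported in [1] are $160.9312$ for the strategy proposed there and $165.0297$ for the feedback solution.

For $N=1$ the comparison can be checked by hand. The strategy
$$u^l_0=-\tfrac{33}{37}x_0,\qquad u^l_1=\tfrac16x_1-\tfrac{11}{37}x_0$$
induces $u^f_0=-\frac{66}{37}x_0$ and costs $\frac{235}{37}x_0^2\approx6.3514x_0^2$. The formulas of [1] give approximately $6.3927x_0^2$. The gap arises because the leader's step in [1] holds the follower's Riccati matrices fixed, although they depend on the leader's gains.

**A game in which the team bound cannot be approached.** Take the data of Theorem 4 with $n=2$, $m_2=1$ and $N=1$. Then $H_1=1.1I$ and $H_0=2I$. For $\Sigma=I$ the team bound is $2.2$, whereas Theorem 2 and Corollary 1 give $V_1(I)=3.1$.

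## 5 Conclusion

Formula (3.6) gives the leader's value over all linear closed-loop strategies. One-step memory yields the same value when $r\le m_2$, and memory $\lceil r/m_2\rceil$ does so when $A$ is invertible.

For $d<N$, two cases remain in which we prove only that (3.6) is a lower bound. If $dm_2<r$, the bound can be strict by Theorem 4. If $m_2<r\le dm_2$ and $A$ is singular, we do not know whether equality always holds.
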